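# Token-Level LLM Collaboration with Few Handoffs via Complementary Logits

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level collaboration lets several language models write one response. In FusionRoute (Xiong et al., 2026), the router has two controls: it can hand the response to another expert, and it can add a complementary logit to the active expert. We determine the exchange rate between them. The task is to generate a target policy exactly, with $K$ expected handoffs and the least total KL correction. Let $D$ be the experts' total disagreement along a response. For an ensemble of any number of experts, we construct a decoder whose correction is at most $(1/4+o(1))D^3/K^2$ as $K/D\to\infty$, with no further dependence on the length or the vocabulary. When the experts are close at each token, the constant improves to $1/12$, which is optimal. For every balanced pair of close autoregressive experts, we find the asymptotic tradeoff in closed form. It depends on the models only through $D$. Sharing one logit among the experts, as FusionRoute does, is asymptotically optimal when $K\gg D$ and strictly suboptimal when $K$ is of order $D$.

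## 1 Introduction

Specialized language models can be combined at different granularities. Sequence-level methods give a whole response to one expert. Token-level methods may change experts at every step (Shen et al., 2024; Chakraborty et al., 2025). This freedom is enough to reproduce an ensemble: J. Fu et al. (2026) draw a fresh expert for each token, which takes $\Theta(T)$ handoffs in a response of length $T$. Frequent handoffs, however, fragment batches in serving systems (T. Fu et al., 2026).

FusionRoute (Xiong et al., 2026) gives the router a second control. It selects an expert and also adds a complementary logit, which is the same vector whichever expert is selected. Its authors show that this enlarges the set of attainable policies. Their analysis charges for neither control, and an unrestricted logit can turn any one expert into any target. The division of work between the two controls is therefore undetermined. We ask:

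> *How many changes of expert is a small complementary logit worth?*

To answer this question, we introduce **BandRoute**. It tracks what the text reveals about the active expert, uses handoffs to keep this information small, and cancels the remaining bias with a complementary logit.

As an example, take two coins with heads probabilities $(1\pm T^{-1/2})/2$, and let the target be their token-level average. Independent selection uses about $T/2$ handoffs. The best exact router without a logit uses about $\sqrt T/2$. BandRoute is exact with fewer than 7 expected handoffs and less than 0.0014 nats of correction over the whole response, for every $T$.

Our contributions are as follows.

- We give an exact decoder for every policy attainable by routing. Its costs depend only on the experts' disagreement and the movement of the routing weights (Theorem 4.1).
- We prove a cubic law with the optimal constant $1/12$ for any number of close experts (Theorem 4.2). For every close balanced pair, we find the optimal tradeoff both with shared logits and with expert-specific logits (Theorem 4.4).
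- We quantify what is lost by removing the logit, the randomized selection, or the token-level granularity (Proposition 5.1).

These results concern what a router can express. BandRoute reads all experts' next-token distributions, so we claim no inference speedup.

**Related Works.** Appendix A discusses earlier work, including the ideas we borrow from online learning and stochastic control.

## 2 Preliminaries

Fix a prompt, a finite vocabulary $\mathcal Y$, and a length $T$. The experts $\pi_1,\dots,\pi_n$ and the target $\pi^*$ are autoregressive policies with full support. We omit the prefix when it is clear.

At step $t$, a *decoder* chooses an expert $I_t$ and a logit $c_t\in\mathbb R^{\mathcal Y}$, using its whole past and private randomness. It then samples
$$y_t\sim q_t,\qquad q_t(y)\propto \pi_{I_t}(y\mid y_{<t})\,e^{c_t(y)}.$$
The decoder is *shared* if $c_t$ depends only on $y_{<t}$, as in FusionRoute. It is *exact* if the response has law $\pi^*$. An exact decoder has the value of $\pi^*$ for every reward. The handoff and correction costs are
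$$S=\mathbb E\sum_{t=2}^T\mathbf 1\{I_t\ne I_{t-1}\},\qquad C=\mathbb E\sum_{t=1}^T \mathrm{KL}(q_t\,\|\,\pi_{I_t}).$$
Let $C_{\rm all}(K)$ be the infimum of $C$ over exact decoders with $S\le K$. Let $C_{\rm sh}(K)$ be the same infimum over shared decoders.

For a distribution $\alpha$ on the experts, write
$$m_\alpha=\sum_i\alpha_i\pi_i,\qquad B(\alpha,y)_i=\frac{\alpha_i\pi_i(y)}{m_\alpha(y)}$$
for the mixture and the Bayes update. The symbol $\mathrm E_y$ denotes expectation over one token $y\sim\pi^*$ at a fixed prefix.

## 3 BandRoute

### 3.1 Overall Design

Consider an observer who sees only the text. Its beliefs about the active expert, before and after token $t$, are
$$\rho_t=\mathrm{Law}(I_t\mid y_{<t}),\qquad \beta_t=\mathrm{Law}(I_t\mid y_{\le t}).$$
At a fixed prefix, call a map $y\mapsto\beta(y)$ from tokens to beliefs a *kernel*. With $\rho=\mathrm E_y\beta(y)$, define
$$e(\beta)=\mathrm E_y\sum_i\beta_i(y)\log\frac{\pi^*(y)\beta_i(y)}{\rho_i\pi_i(y)}.$$

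**Lemma 3.1 (Beliefs determine the costs).**

(a) Every decoder has $S\ge\mathbb E\sum_{t\ge2}\mathrm{TV}(\beta_{t-1},\rho_t)$. Every exact decoder has $C\ge\mathbb E\sum_t e(\beta_t)$.

(b) Choose at each prefix a kernel whose support does not depend on $y$. Some exact decoder has these kernels and attains both bounds in (a).

(c) Every kernel satisfies $e(\beta)\ge\mathrm{KL}(\pi^*\|m_\rho)$. If $\beta=B(\alpha,\cdot)$, then $e(\beta)\le \mathrm{KL}(\pi^*\|m_\alpha)$, and the decoder in (b) uses the logit $\log(\pi^*/m_\alpha)$ for every expert. Every shared decoder has kernels of this form.

*Proof.* (a) Given $y_{<t}$, the pair $(I_{t-1},I_t)$ is a coupling of $\beta_{t-1}$ and $\rho_t$. For an exact decoder, $\mathbb E[q_t\mid y_{<t},I_t=i]=\pi^*\beta_{t,i}/\rho_{t,i}$. Convexity of KL gives the second bound.

(b) Draw $I_1\sim\rho_1$. For $t\ge 2$, draw $I_t$ given $I_{t-1}$ from a maximal coupling of $\beta_{t-1}$ and $\rho_t$. When $I_t=i$, use $q_t=\pi^*\beta_{t,i}/\rho_{t,i}$. By induction, the conditional law of $(I_t,y_t)$ given $y_{<t}$ is $\pi^*(y)\beta_{t,i}(y)$, which proves the claims.

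(c) The chain rule gives $e(\beta)=\mathrm{KL}(\pi^*\|m_\rho)+\mathrm E_y\mathrm{KL}(\beta(y)\|B(\rho,y))$. If $\beta=B(\alpha,\cdot)$, then $q_t/\pi_i=(\pi^*/m_\alpha)(\alpha_i/\rho_i)$. This identifies the logit and gives $e(\beta)=\mathrm{KL}(\pi^*\|m_\alpha)-\mathrm{KL}(\rho\|\alpha)$. Finally, a shared decoder has joint law $\rho_i\pi_i(y)e^{c(y)}/Z_i$, where $Z_i$ is a normalizer. Its kernel is $B(\alpha,\cdot)$ with $\alpha_i\propto\rho_i/Z_i$. ∎

### 3.2 Decoding within a Band

A decoder with $c_t=0$ has next-token law $m_{\rho_t}$. The policies attainable by routing alone are therefore those of the form $\pi^*=m_{w_t}$, where the weights $w_t$ depend on $y_{<t}$. We call these targets *routable*. Ensembles are the case of constant weights.

For $0<b<1/2$, define the band
$$A_b(w)=\Big\{\big(w_i(1+u_i)\big)_i:\ \textstyle\sum_iw_iu_i=0,\ \ \max_i u_i-\min_i u_i\le2b\Big\},$$
where $u$ is indexed by the support of $w$.

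**Algorithm 1: BandRoute.** Set $\alpha_1=w_1$ and $w_{T+1}=w_T$. For $t=1,\dots,T$:

1. Set $c_t=\log(\pi^*/m_{\alpha_t})$ and $\rho_t=\mathrm E_yB(\alpha_t,y)$.
2. Draw $I_t$ given $I_{t-1}$ from a maximal coupling of $\beta_{t-1}$ and $\rho_t$. For $t=1$, draw $I_1\sim\rho_1$.
3. Sample $y_t$ from expert $I_t$ with logit $c_t$, and set $\beta_t=B(\alpha_t,y_t)$.
4. Let $\tilde\alpha_t$ minimize $\sum_i(\alpha_i-\beta_{t,i})^2/w_{t,i}$ over $\alpha\in A_b(w_t)$.
5. Set $\alpha_{t+1}=\tilde\alpha_tG_t$, where $G_t$ is the transition matrix of a fixed maximal coupling of $w_t$ and $w_{t+1}$.

By Lemma 3.1, this decoder is exact and shared.

## 4 Theoretical Analysis

### 4.1 Benefits of a Complementary Logit

For a routable target, define
$$v_t=\sum_iw_{t,i}\,\chi^2(\pi_i\|m_{w_t}),\qquad D=\frac12\,\mathbb E\sum_tv_t,\qquad W=\mathbb E\sum_{t\ge2}\mathrm{TV}(w_{t-1},w_t),$$
with expectations under $\pi^*$. Thus $D$ is the total disagreement, and $W$ is the total movement of the weights.

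**Theorem 4.1.** Let $\gamma=1/(1-2b)$. For any experts and any routable target, BandRoute satisfies $\max_y c_t(y)-\min_yc_t(y)\le\log\gamma$ at every step, and
$$C\le\gamma b^2D,\qquad S\le\frac{\gamma^3D}{2b}+\gamma W.$$

An ensemble has $W=0$. A deterministic router has $D=0$, and its $W$ is its number of handoffs. The savings therefore concern the handoffs spent on blending experts.

Let $\delta$ be the maximum of $|\pi_i(y)/m_{w_t}(y)-1|$ over experts, prefixes and tokens. Limits below are taken along arbitrary sequences of instances with $D>0$. The models, the vocabulary and the length may all vary.

**Theorem 4.2 (Cubic law).** For routable targets with $K/D\to\infty$ and $W/K\to0$,
$$C_{\rm sh}(K)\le\Big(\frac14+o(1)\Big)\frac{D^3}{K^2}.$$
If also $\delta K/D\to0$, then
$$C_{\rm sh}(K)\le\Big(\frac1{12}+o(1)\Big)\frac{D^3}{K^2}.$$
Both bounds are uniform in the number of experts and in their weights.

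The proofs are in Appendices B.1 and B.2.

### 4.2 Limits of Selection and Correction

We now show that no decoder improves on $1/12$. Label two experts by $\pm1$, and write
$$m=\tfrac12(\pi_++\pi_-),\qquad \pi_\pm=m(1\pm\theta),\qquad v=\sum_y m(y)\theta(y)^2.$$
As before, $\delta=\max|\theta|$ and $D=\frac12\mathbb E\sum_tv_t$.

**Assumption 4.3 (Balanced blend).** At every prefix and token, $|\pi^*/m-1|\le\theta^2+v$.

The average $\pi^*=m$ satisfies this assumption. For $\delta\le1/2$, so does $\pi^*\propto\sqrt{\pi_+\pi_-}$, the equal-weight case of the aggregate in FusionRoute's routing loss. Indeed, $\sqrt{1-\theta^2}$ lies in $[1-0.6\theta^2,1]$, and its mean under $m$ lies in $[1-0.6v,1]$.

Define
$$\lambda_{\rm sh}(b)=(1+b^2)\operatorname{artanh}b-b,\qquad \lambda_{\rm all}(b)=\frac{2b}{1-b^2}-2\operatorname{artanh}b,$$
and, for $\bullet\in\{\mathrm{sh},\mathrm{all}\}$,
$$F_\bullet(\kappa)=\max_{0<b<1}\big(b^2-\kappa\lambda_\bullet(b)\big).$$

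**Theorem 4.4 (Optimal tradeoff).** Suppose Assumption 4.3 holds, $K\to\infty$, $K/D$ is bounded away from zero, and $\delta K/D\to0$. Then
$$C_{\rm sh}(K)=(1+o(1))\,D\,F_{\rm sh}(K/D),\qquad C_{\rm all}(K)=(1+o(1))\,D\,F_{\rm all}(K/D).$$

The proof is in Appendix B.3. The theorem holds for every such pair of models, however they depend on the prefix. Carrying out the maximization gives the curves
$$(\kappa,F_{\rm sh})=\Big(\frac2{\sinh \ell+\ell},\ \frac{\sinh \ell-\ell}{\sinh \ell+\ell}\Big),\qquad \ell>0,$$
$$(\kappa,F_{\rm all})=\Big(\frac{(1-b^2)^2}{2b},\ \ 2b^2-1+\frac{(1-b^2)^2\operatorname{artanh}b}{b}\Big),\qquad 0<b<1.$$

Both functions $\lambda_\bullet$ equal $\frac43b^3+O(b^5)$ near zero, so $F_\bullet(\kappa)\sim1/(12\kappa^2)$ as $\kappa\to\infty$. Every close balanced pair therefore attains the constant in Theorem 4.2, and in this regime a shared logit loses nothing to first order.

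For fixed $\kappa$, however, $F_{\rm all}(\kappa)<F_{\rm sh}(\kappa)$. At $K=D/10$, the optimal corrections are about $0.42D$ and $0.65D$. Expert-specific logits can make the experts resemble each other, which slows the observer's learning. A shared logit changes their likelihood ratio only by a factor that does not depend on the token.

## 5 Ablation Study

We remove each ingredient in turn. The proof is in Appendix B.4.

**Proposition 5.1.** Suppose Assumption 4.3 holds and $\delta\le1/2$.

(a) *No logit, exact output.* Let $\pi^*=m$, with $\pi_+\ne\pi_-$ at every prefix. The least $S$ among exact decoders with $c_t=0$ is
$$\tfrac12\,\mathbb E\sum_{t<T}\mathrm{TV}(\pi_+,\pi_-)\ \ge\ D/\delta-\delta/2.$$

(b) *No logit, approximate output.* Let $\pi^*=m$, in the regime of Theorem 4.4. Suppose $\frac12\sum_tv_t=(1+o(1))D$ uniformly over responses. Among decoders with $c_t=0$ and $S\le K$, the least value of $\mathrm{KL}(\text{output law}\,\|\,\pi^*)$ is $(1+o(1))DF_{\rm sh}(K/D)$.

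(c) *No randomized selection.* If $I_t$ is a function of the prefix, every exact decoder has $C\ge(1-O(\delta))D$, whatever its number of handoffs. A decoder with no handoffs achieves $(1+O(\delta))D$.

(d) *No token-level granularity.* Suppose handoffs are permitted only at a specified set of prefixes, which cut the response into $N$ segments in expectation. If $N/D\to\infty$ and $\delta^2N/D\to0$, every exact decoder has $C\ge(1-o(1))D^2/(3N)$.

By (a) and (b), a router without a logit must either make many more handoffs or accept an error as large as the omitted correction. By (c), argmax selection gains nothing to first order on a balanced blend. In (d), $N$ counts opportunities to switch, and the boundaries may depend on the text, as sentence boundaries do.

## 6 Conclusion

Handoffs and complementary logits can replace each other at an explicit rate. For close balanced pairs and $K\gg D$, the rate is $K^2C\sim D^3/12$, and no ensemble of close experts needs more. We have not determined the optimal tradeoff for each individual instance with three or more experts. Without the closeness assumption, we locate the worst-case constant only between $1/12$ and $1/4$. It also remains open whether a small trained router can approach these tradeoffs without querying the inactive experts.

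## A Related Works

### A.1 Multi-LLM Collaboration

The combination of expert selection with a shared additive logit is due to Xiong et al. (2026). We add randomized selection to their decoder. Shen et al. (2024) treat the active model as a latent variable. The closest exact sampler is that of J. Fu et al. (2026), which uses $(T-1)(1-\sum_iw_i^2)$ expected handoffs. It evaluates only one expert per token, an advantage that BandRoute does not have. T. Fu et al. (2026) reduce the serving cost of handoffs, and Shen and Henderson (2026) study switching inside mixture-of-experts layers. We know of no earlier result on the optimal tradeoff between handoffs and logit correction.

### A.2 Lazy Switching and Optimal Tracking

Paying total variation to move a randomized choice of expert is standard in online learning (Blum and Burch, 2000; Geulen et al., 2010). In our setting, the chosen expert also generates the data, so the coupling must start from a posterior. The logit in Lemma 3.1(c) is one step of iterative proportional fitting (see Csiszár, 1975).

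Reflection in a band, the quartic potential and the resulting cubic scaling are classical in the tracking of Brownian motion (Karatzas, 1983). Cai et al. (2017) prove asymptotic lower bounds for tracking continuous Itô processes. The factor $1/3$ in Proposition 5.1(d) has its counterpart in event-triggered sampling (Åström and Bernhardsson, 2002).

We borrow the verification method from this literature, but its theorems do not apply directly. Here the tracked process is a discrete belief with arbitrary dependence on the past and unbounded dimension, and the decoder can alter its noise. The proofs below are self-contained.

## B Theoretical Analysis

### B.1 Proof of Theorem 4.1

Fix a prefix. Use the inner product $\langle g,g'\rangle=\sum_iw_ig_ig_i'$ and its norm. Products of vectors are coordinatewise. Write $\alpha=w(1+u)\in A_b(w)$ and $\theta_i(y)=\pi_i(y)/\pi^*(y)-1$. Then
$$\langle1,\theta\rangle=0,\qquad \mathrm E_y\theta=0,\qquad \mathrm E_y\|\theta\|^2=v.$$
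Since $u$ has mean zero and range at most $2b$,
$$\|u\|\le b,\qquad 1+\min u\ge1/\gamma,\qquad \frac{1+\max u}{1+\min u}\le\gamma.$$

**Correction.** Put $\bar u(y)=\langle u,\theta(y)\rangle$. This is the mean of $u$ under $B(w,y)$, so it lies in $[\min u,\max u]$. We have $m_\alpha=\pi^*(1+\bar u)$, so $c=-\log(1+\bar u)$ has range at most $\log\gamma$. By Lemma 3.1(c) and $\mathrm E_y\bar u=0$,
$$e\le \mathrm E_y[\bar u-\log(1+\bar u)]\le\tfrac\gamma2\,\mathrm E_y\bar u^2,\qquad \mathrm E_y\bar u^2\le\|u\|^2v.\tag{1}$$
Summing gives $C\le\gamma b^2D$.

**Belief update.** We have $\beta=w(1+u+\xi)$, where
$$\xi=\frac{(1+u)(\theta-\bar u)}{1+\bar u}.$$
The mean of $\theta$ under $\alpha$ is $\bar u$, so $\sum_i\alpha_i(\theta_i-\bar u)^2\le(1+\max u)\|\theta\|^2$. Hence $\|\xi\|\le\gamma\|\theta\|$. Also $\mathrm E_y[(1+\bar u)\xi]=0$, so $\|\mathrm E_y\xi\|=\|\mathrm E_y[\bar u\xi]\|\le b\gamma v$. With $s=\|u\|^2$ and $s^+=\|u+\xi\|^2$, we obtain
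$$\mathrm{TV}(\alpha,\rho)\le\tfrac12b\gamma v,\qquad \mathrm E_y[s^+-s]\le(\gamma^2+2b^2\gamma)v.\tag{2}$$

**Projection.** Write $\tilde\alpha=w(1+\tilde u)$, $d=u+\xi-\tilde u$, and $j=\mathrm{TV}(\beta,\tilde\alpha)=\frac12\langle1,|d|\rangle$. The vector $g=b(\operatorname{sgn}d-\langle1,\operatorname{sgn}d\rangle)$ has mean zero and range at most $2b$. Since $\tilde u$ is a projection onto the convex set of such vectors, and $d$ has mean zero,
$$\langle d,\tilde u\rangle\ge\langle d,g\rangle=2bj.$$
Therefore $s^+\ge\|\tilde u\|^2+4bj$.

**Transport.** Let $(i,i')$ follow the coupling of $w_t$ and $w_{t+1}$. Then $u_{t+1,i'}$ is the conditional mean of $\tilde u_{t,i}$ given $i'$. Conditioning preserves the mean and increases neither the range nor the norm. Thus $\alpha_{t+1}\in A_b(w_{t+1})$, and
$$s_t^+-s_{t+1}\ge4bj_t.\tag{3}$$
Since $\tilde\alpha_t\le\gamma w_t$, we also have $\mathrm{TV}(\tilde\alpha_t,\alpha_{t+1})\le\gamma\,\mathrm{TV}(w_t,w_{t+1})$.

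**Summation.** Let $J=\mathbb E\sum_tj_t$. Since $s_1=0$, (2) and (3) give $4bJ\le2(\gamma^2+2b^2\gamma)D$. The triangle inequality along $\beta_t,\tilde\alpha_t,\alpha_{t+1},\rho_{t+1}$ gives
$$S\le J+\gamma W+b\gamma D.\tag{4}$$
The theorem follows from $\gamma^2+4b^2\gamma\le\gamma^3$. ∎

### B.2 Proof of Theorem 4.2

For fixed $\eta>0$, take $b=(1+\eta)D/(2K)$ in Theorem 4.1. Eventually $S\le K$, and letting $\eta\to0$ gives the first bound.

For the second bound, let $b\in[D/(4K),D/K]$. Then $b\to0$ and $\delta/b\to0$. All estimates below are uniform in $b$ and in the prefix. Set
$$h(s)=b^2s/2-s^2/12.$$
All values of $s$ and $s^+$ lie in $[0,(b+\gamma\delta)^2]$. On this interval, $h\ge0$ and $h'\ge(1-o(1))b^2/3$.

The identity
$$\xi-\theta=\frac{(u-\bar u)\theta-(1+u)\bar u}{1+\bar u}$$
gives $\|\xi-\theta\|=O(b)\|\theta\|$. Therefore
$$s^+-s=2\langle u,\xi\rangle+\|\xi\|^2=2\bar u+o(b)\|\theta\|,$$
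and $\mathrm E_y(s^+-s)^2=4\mathrm E_y\bar u^2+o(b^2)v$. Expanding the quadratic $h$ and using (1) and (2),
$$
\begin{aligned}
e+\mathrm E_yh(s^+)-h(s)&\le\tfrac12\mathrm E_y\bar u^2+\Big(\frac{b^2}2-\frac s6\Big)v-\tfrac13\mathrm E_y\bar u^2+o(b^2)v\\
&\le(1+o(1))\,b^2v/2.
\end{aligned}
$$
The last step uses $\mathrm E_y\bar u^2\le sv$. Summing and applying (3),
$$C+(1-o(1))\tfrac43b^3J\le(1+o(1))b^2D.\tag{5}$$

If $S\le K$ at $b=D/(4K)$, Theorem 4.1 already gives $C\le(1/16+o(1))D^3/K^2$. Suppose otherwise. At $b=D/K$ we eventually have $S<K$. The cost $S$ is continuous in $b$, because there are finitely many prefixes and each belief is continuous in $b$. Hence some $b$ in the interval has $S=K$. For this $b$, (4) gives $J\ge K-o(K)$, and (5) gives
$$C\le b^2D-\tfrac43b^3K+o(D^3/K^2).$$
The maximum of $b^2D-\frac43b^3K$ over $b>0$ is $D^3/(12K^2)$. ∎

### B.3 Proof of Theorem 4.4

**Notation.** Identify a belief on $\{\pm1\}$ with its mean. Write $x$ for $\rho$ and $z=z(y)$ for $\beta$. Then $x=\mathrm E_yz$, total variation is half the distance between means, and
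$$m_x=m(1+x\theta),\qquad B(x,y)=x+\frac{(1-x^2)\theta}{1+x\theta}.$$
We have $v\le\delta^2$. Assumption 4.3 and the inequality $\mathrm{KL}\le\chi^2$ give
$$\mathrm E_y\theta=O(\delta v),\qquad \mathrm E_y\theta^2=v+O(\delta^2v),\qquad \mathrm{KL}(\pi^*\|m)=O(\delta^2v).\tag{6}$$
Expanding $\log(1+x\theta)$, for $\delta\le 1/2$ and $|x|\le1$,
$$\mathrm{KL}(\pi^*\|m_x)=\tfrac v2\big(x^2+O(\delta|x|+\delta^2)\big).\tag{7}$$

**Potentials.** Fix $b_0<1$. Below, $0<b\le b_0$, the ratio $\delta/b$ is sufficiently small, and implied constants depend only on $b_0$. Define even convex functions with $f(0)=f'(0)=0$ by
$$f_{\rm sh}''(x)=\frac{(b^2-x^2)_+}{(1-x^2)^2},\qquad f_{\rm all}''(x)=\frac{(b^2-x^2)_+}{(1-x^2)(1-b^2)}.$$
Integration gives $2f_\bullet'(b)=\lambda_\bullet(b)$. Comparing the integrands shows that $\lambda_{\rm all}>\lambda_{\rm sh}$, and hence $F_{\rm all}<F_{\rm sh}$. For a kernel, put $\Delta f=\mathrm E_yf(z)-f(x)$.

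**Lemma B.1 (One step).**

(i) Every kernel $z=B(a,\cdot)$ satisfies $e+\Delta f_{\rm sh}\ge(b^2-O(b\delta))v/2$.

(ii) Let $f$ have a Lipschitz derivative on $[-1,1]$, with
$$f''(\zeta)+\frac1{1-\zeta^2}\ge\frac1{1-\max(b,|\zeta|/2)^2}\quad\text{for almost every }\zeta.$$
Then every kernel satisfies $e+\Delta f\ge(b^2-O(b\delta))v/2$. This applies to $f_{\rm all}$.

(iii) For each $|x|\le b$ and each $\bullet$, some kernel with mean $x$ and values in $(-1,1)$ satisfies $e+\Delta f_\bullet\le(b^2+O(b\delta))v/2$. For $\bullet=\mathrm{sh}$, it has the form $B(a,\cdot)$.

*Proof.* **Shared kernels.** Let $z=B(a,\cdot)$. By (6), $x=a+O(v)$. Lemma 3.1(c) places $e$ between $\mathrm{KL}(\pi^*\|m_x)$ and $\mathrm{KL}(\pi^*\|m_a)$, so $e$ has the expansion (7).

Next, $z-x=(1-x^2)\theta+O(\theta^2+v)$. Therefore
$$\mathrm E_y(z-x)^2=(1-x^2)^2v+O(\delta v),\qquad \mathrm E_y|z-x|^3=O(\delta v).\tag{8}$$
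The function $f_{\rm sh}''$ is $O(b^2)$ and has Lipschitz constant $O(b)$. Taylor's theorem gives $\Delta f_{\rm sh}=\frac v2((b^2-x^2)_++O(b\delta))$. Hence
$$e+\Delta f_{\rm sh}=\tfrac v2\big(M^2+O(\delta M)\big),\qquad M=\max(b,|x|).\tag{9}$$
For a constant $A$ and small $\delta/b$, the function $M^2-A\delta M$ increases on $M\ge b$. This proves (i). The map $a\mapsto \mathrm E_yB(a,y)$ is continuous and fixes $\pm1$, so it takes each value $x\in[-b,b]$ at some $a\in(-1,1)$. Then (9) proves (iii) in the shared case.

**General kernels.** Let
$$\phi(x)=\tfrac12\big[(1+x)\log(1+x)+(1-x)\log(1-x)\big],$$
so that $\phi''(x)=1/(1-x^2)$. Put $\tau=\operatorname{artanh}\theta$. The definition of $e$ becomes
$$e=\mathrm{KL}(\pi^*\|m)+\Delta\phi-\mathrm E_y[z\tau]-\tfrac12\mathrm E_y\log(1-\theta^2).$$
By (6), $\mathrm E_y\tau=O(\delta v)$ and $\mathrm E_y\tau^2=v+O(\delta^2v)$. With $\psi=\phi+f$,
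$$e+\Delta f=\mathrm E_y\big[\psi(z)-\psi(x)-(z-x)\tau\big]+\tfrac v2+O\big((\delta|x|+\delta^2)v\big).\tag{10}$$

If $|x|=1$, then $z\equiv x$ and (ii) follows. Otherwise, subtract the mean-zero term $\psi'(x)(z-x)$ inside the expectation. For each $y$, the function
$$\zeta\mapsto\psi(\zeta)-\psi(x)-(\psi'(x)+\tau)(\zeta-x)$$
is minimized where $\psi'(\zeta)=\psi'(x)+\tau$. This point exists because $\psi'$ diverges at $\pm1$. It lies within $|\tau|\le2\delta$ of $x$ because $\psi''\ge1$.

Between this point and $x$, we have $\psi''\ge1/(1-M^2)$, where now $M=\max(b,|x|/2-\delta)$. The minimum is therefore at least $-(1-M^2)\tau^2/2$. Substituting into (10) gives $e+\Delta f\ge\frac v2(M^2-O(\delta M))$, and (ii) follows as before. For $f_{\rm all}$, the hypothesis holds because $\psi''(\zeta)=1/(1-\max(b,|\zeta|)^2)$.

Finally, for $|x|\le b$, take $z=x+(1-b^2)(\theta-\mathrm E_y\theta)$ and $f=f_{\rm all}$. Then $|z|\le b+2\delta<1$, and on this range $\psi''=1/(1-b^2)+O(b\delta)$. The expectation in (10) equals
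$$\tfrac12(1-b^2)v-(1-b^2)v+O(b\delta v),$$
which proves (iii). ∎

**Summation.** Fix a class $\bullet$ and drop the subscript. The potential $f$ is $\lambda(b)/2$-Lipschitz and takes values in $[0,\lambda(b)/2]$. For an exact decoder in the class,
$$\mathbb E\sum_t\Delta f=\mathbb E[f(z_T)-f(x_1)]+\mathbb E\sum_{t\ge2}[f(z_{t-1})-f(x_t)].\tag{11}$$
By Lemma 3.1(a), this is at most $\lambda(b)(S+\frac12)$. Lemma B.1 now gives
$$C+\lambda(b)\big(S+\tfrac12\big)\ge(b^2-O(b\delta))D.\tag{12}$$

For the reverse inequality, set $x_1=0$, use the kernels of Lemma B.1(iii), and let $x_{t+1}$ be $z_t$ clipped to $[-b,b]$. Lemma 3.1 realizes these beliefs by an exact decoder in the class, which we call the *clipped decoder*. It satisfies $f(z_t)-f(x_{t+1})=\frac12\lambda(b)|z_t-x_{t+1}|$. Thus (11) is at least $\lambda(b)S$, and
$$C+\lambda(b)S\le(b^2+O(b\delta))D.\tag{13}$$

**Choice of the band.** Put $\kappa(b)=2b/\lambda'(b)$. Explicitly,
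$$\kappa_{\rm sh}(b)=\Big(\operatorname{artanh}b+\frac b{1-b^2}\Big)^{-1},\qquad \kappa_{\rm all}(b)=\frac{(1-b^2)^2}{2b}.$$
In both cases, $b\kappa(b)$ is smooth and decreases from $1/2$ to $0$. The maximum defining $F(K/D)$ is therefore attained at the unique $b$ with $\kappa(b)=K/D$. Substitution, with $\ell=2\operatorname{artanh}b$, gives the curves in Section 4.2.

Under the hypotheses, this $b$ is bounded away from $1$, and $b\asymp D/K$. We also have $F(K/D)\asymp b^2$, since $F(\kappa(b))/b^2$ is positive, continuous, and tends to $1/3$ at zero. Moreover $\delta/b\to0$, and $\lambda(b)=O(b^3)=o(b^2D)$ because $K\to\infty$. Thus (12) gives the lower bound of the theorem.

For the upper bound, fix a small $\eta>0$ and put $b_j=(1+j\eta)b$ for $j=1,2,3$. Run the clipped decoder at $b_2$. Subtracting (12) at $b_1$ from (13) at $b_2$ gives
$$(\lambda(b_2)-\lambda(b_1))S\le(b_2^2-b_1^2)D+o(b^2D).$$
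The coefficient of $S$ is of order $\eta b^3$. Cauchy's mean value theorem and the monotonicity of $b\kappa(b)$ then give
$$S\le\kappa(b_1)D+o(K)\le\frac K{1+\eta}+o(K).$$
Eventually, therefore, $S\le K$. Using (12) at $b_3$ in the same way gives
$$S\ge\kappa(b_3)D-o(K)\ge(1-O(\eta)-o(1))K.$$
Inserting this into (13) yields $C\le(1+O(\eta)+o(1))DF(K/D)$. Let $\eta\to0$. ∎

### B.4 Proof of Proposition 5.1

**(a)** With $c_t=0$, exactness requires $m_{x_t}=m$. Since $\pi_+\ne\pi_-$, this forces $x_t=0$ and $z_t=\theta(y_t)$. By Lemma 3.1, the least $S$ is $\frac12\mathbb E\sum_{t<T}|\theta(y_t)|$. It is attained with $\alpha=(\frac12,\frac12)$, for which the logit is zero. Finally, $\mathrm E_y|\theta|=\mathrm{TV}(\pi_+,\pi_-)\ge v/\delta$, and $v_T\le\delta^2$.

**(b)** Let $Q$ be the output law. Given the prefix, $y\sim m_x$, and $z=B(x,y)$ has mean $x$. The chain rule and Taylor's theorem give
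$$\mathrm{KL}(Q\|\pi^*)=\mathbb E_Q\sum_t\mathrm{KL}(m_{x_t}\|m),\qquad \mathrm{KL}(m_x\|m)=\tfrac12vx^2(1+O(\delta)).$$
The estimates (8) also hold under $m_x$. Hence (9) holds with $e$ replaced by $\mathrm{KL}(m_x\|m)$ and with expectations under $m_x$.

The handoff bound in Lemma 3.1(a) does not require exactness. Maximal coupling attains it for the clipped beliefs without using any logit. We therefore obtain (12) and (13), with $C$ replaced by $\mathrm{KL}(Q\|\pi^*)$ and $D$ replaced by $\frac12\mathbb E_Q\sum_tv_t=(1+o(1))D$. The choice of the band is unchanged.

**(c)** Here $|x_t|=1$, so Lemma 3.1 and (7) give the lower bound. Keeping expert $+1$ throughout, with logit $\log(\pi^*/\pi_+)$, gives the upper bound by (7).

**(d)** Take $b^2=2D/(3N)$, so that $b\to0$ and $\delta/b\to0$. Let
$$g(x)=\frac{x^2}{2(1-b^2)}-\phi(x),$$
and let $r\in(b,1)$ be the positive zero of $g'$. Comparing power series,
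$$\frac1{1-b^2}=\frac{\operatorname{artanh}r}r\ge\frac1{1-r^2/3},$$
so $r\le\sqrt3\,b$.

Put $f(x)=g(\min(|x|,r))$. Then $f''+\phi''$ equals $1/(1-b^2)$ for $|x|<r$ and $1/(1-x^2)$ for $|x|>r$, so Lemma B.1(ii) applies. Since $\phi(x)\ge x^2/2+x^4/12$,
$$0\le f\le\frac{3b^4}{4(1-b^2)^2}.$$
Within a segment, $x_t=z_{t-1}$. The right side of (11) is therefore at most $N\max f$, and
$$C\ge(1-o(1))b^2D-\big(\tfrac34+o(1)\big)b^4N=(1-o(1))\frac{D^2}{3N}.\qquad∎$$
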